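\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amsmath}

\newcommand{\IC}{\mathbb{C}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{Recovering a nonresonant multicolor urn from a single limit law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an irreducible urn with a stochastic replacement matrix, a nonprincipal eigenvalue with real part above $1/2$ gives a normalized linear combination of the color counts with an almost sure limit $Z$. We show that, for $d\geq3$ colors and under an explicit nonresonance condition, the law of this one variable determines the whole replacement matrix and the initial composition. Precisely, among urns with the same initial mass and the same imaginary part of the eigenvalue, none with fewer colors has this law, and those with $d$ colors that have it differ by a relabeling. Almost every stochastic matrix is nonresonant. The conclusion also holds for an explicit class of rational matrices when all colors are initially present. A nondegenerate urn with more colors has this law only if it arises by splitting colors. For real eigenvalues we construct degenerate urns with $2d$ colors for which that fails.
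\end{abstract}

{\bf Keywords and Phrases:} Urn models, Martingale limit, Identifiability, Lotka--Volterra system.

{\bf 2020 Subject classification:} Primary: 60F05; Secondary: 60E10, 60G42, 12H05.

\section{Introduction}

Take an urn with $d$ colors whose replacement matrix $R$ is stochastic and irreducible. Its composition after $n$ trials is a column vector $W_n$ of nonnegative real numbers, and $w>0$ is the total mass of $W_0$. At trial $n+1$, color $i$ appears with probability $W_{n,i}/(n+w)$, and the $i$-th row of $R$ is then added to $W_n'$ (a prime always denotes transposition). Let $R\xi=\lambda\xi$ with $\xi\neq0$ and $\lambda\neq1$. The behavior of $W_n'\xi$ depends on whether $\mathrm{Re}\,\lambda$ is below, at, or above $1/2$. Basak and Dasgupta \cite{bd} treat the three types together. In their four color model the three normalized combinations converge jointly to independent variables $X,Y,Z$, of which the first two are centered normals. Up to a constant factor the third is
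\begin{equation}
Z=\lim_{n\to\infty}\frac{W_n'\xi}{n^\lambda}\quad\mbox{a.s.},\qquad \mathrm{Re}\,\lambda>1/2, \label{Z}
\end{equation}
and its distribution is left undetermined there. The laws of $X$ and $Y$ each record a single number, a variance. We ask how much of the urn is recorded in the law of $Z$.

Limits of the type (\ref{Z}) go back to Freedman \cite{freedman}, and their general theory is in Janson \cite{janson}. Pouyanne \cite{pouyanne} expresses their moments through eigenpolynomials of the transition operator. For two colors, Chauvin, Pouyanne and Sahnoun \cite{cps} obtain the characteristic function of the continuous time limit by inverting Abelian integrals. For more colors, Mailler \cite{mailler} proves that the limit has a density and is determined by its moments. These works pass from the urn to the law. We know of no published result in the opposite direction for three or more colors.

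From now on an {\em urn} means the data $(R,W_0,\lambda,\xi)$ as above, with $\mathrm{Re}\,\lambda>1/2$. Quantities belonging to a second urn carry a tilde. Two urns {\em match} if $w=\tilde w$, if $\mathrm{Im}\,\lambda=\mathrm{Im}\,\tilde\lambda$ (automatic when both are real), and if $Z$ and $\tilde Z$ have the same law. A condition on the mass is needed: an urn started with one color has the same $Z$ as the urn obtained after its first, deterministic, trial.

Write $\circ$ for the coordinatewise product, $\one$ for the vector of ones and $e_i$ for the unit vectors. An {\em equilibrium} of $R$ is a nonzero $a\in\IC^d$ with $a\circ Ra=a$. Its {\em exponents} are the $d$ eigenvalues, listed with multiplicity, of
\[ K_a=\diag(a)R+\diag(Ra-\one). \]
We call $R$ {\em nonresonant} if
\begin{itemize}
\item[(i)] its principal minors are nonzero, its diagonal entries are distinct, and $\tr R\neq1$ in case $d=3$;
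\item[(ii)] the exponents of each equilibrium $a\neq\one$ are linearly independent over $\IQ$.
\end{itemize}
The main result is the following.

\begin{theorem}\label{main}
Let $(R,W_0,\lambda,\xi)$ be an urn with $d\geq3$ colors and nonresonant $R$. Every urn that matches it has at least $d$ colors. If a matching urn has exactly $d$ colors, then after a relabeling of colors
\[ (\tilde R,\tilde W_0,\tilde\lambda,\tilde\xi)=(R,W_0,\lambda,\xi). \]
\end{theorem}

The initial composition is arbitrary, and $\tilde R$ need not be nonresonant. Thus $Z$, although independent of the normal limits, has a law that determines their variances, and even the small and critical eigenvalues. If $\lambda$ is real, simple, and exceeds the real parts of the other nonprincipal eigenvalues, then the centered amount of any one color, divided by $n^\lambda$, tends to a multiple of $Z$ (see \cite{pouyanne}). Whenever that multiple is nonzero, the theorem says that the fluctuations of one color reveal all the others.

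Section 2 proves theorem 1.1. Section 3 shows that almost every stochastic matrix is nonresonant, and that this persists for most prescribed Jordan forms, including that of the four color model of \cite{bd} with nonzero small eigenvalue. Rational matrices, which describe urns with whole balls, never satisfy (ii), so section 4 gives a separate criterion for them. Section 5 allows the second urn any number of colors, and shows by an example that some hypothesis on $R$ is necessary. We do not treat $d=2$, and we do not classify the exceptional matrices.

The proof uses the known link between urns and differential systems \cite{fdp,cps}, and the practice from control theory of studying the differential field of an observed function \cite{lg}. Here only one special trajectory is observed, so we must exclude invariant subvarieties of every dimension. For generic polynomial vector fields such results are due to Jouanolou \cite{jou} and Coutinho and Pereira \cite{cp}, and the use of rationally independent eigenvalues comes from that literature. Galois conjugation has also been used there \cite{cs}. The equations that arise for urns are of the special Lotka--Volterra type, whose algebraic properties in low dimension are studied in \cite{mo,dn}. Our exponents are their classical Kowalevski exponents.

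\section{Proof of theorem 1.1}

Two computations will be used throughout. The first concerns equilibria. Suppose that the principal minors of $R$ are nonzero. For a nonempty set $S$ of colors let $a^S$ be the vector that vanishes off $S$ and has $(Ra^S)_i=1$ for $i\in S$. These vectors are exactly the equilibria. If $a$ has support $S$, then $K_a$ is block triangular. Its eigenvalues are those of $\diag(a_S)R_S$, one of which is $1$, together with the numbers $(Ra)_i-1$, $i\notin S$. Here $R_S$ is the principal submatrix. Hence for nonresonant $R$
\begin{equation}
(Ra)_i\notin\IQ\quad\mbox{whenever $a$ is an equilibrium and }a_i=0. \label{irr}
\end{equation}
In particular $a^S$ has support exactly $S$. Taking $S$ to be one color shows that no entry of $R$ is zero.

The second computation is a generating function form of the moment formula of \cite{pouyanne}, valid for every urn. For $k\geq2$ the matrix $k\lambda I-R$ is invertible, since $|k\lambda|>1$. So there is a unique formal vector series $p(x)=\sum_{k\geq1}p_kx^k$ with $p_1=\xi$ and
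\[ \lambda x\frac{dp}{dx}=e^{Rp}-\one, \]
the exponential being taken coordinatewise. Define polynomials $H_k$ by $\exp(W'p(x))=\sum_kH_k(W)x^k/k!$. The equation for $p$ gives
\[ \sum_iW_i\{H_k(W+R'e_i)-H_k(W)\}=k\lambda H_k(W). \]
Consequently $EH_k(W_n)=H_k(W_0)\prod_{j<n}(1+k\lambda/(j+w))$.

Now $H_k(W)-(W'\xi)^k$ is a combination of products $\prod_j(W'p_j)^{m_j}$ with $\sum jm_j=k$ and $m_j>0$ for some $j\geq2$. For $j\geq2$ we have $W_n'p_j=O(n)=o(|n^{j\lambda}|)$. The convergence in (\ref{Z}) holds in every $L^k$ by the appendix, so $H_k(W_n)/n^{k\lambda}\to Z^k$ in $L^1$. It follows that
\begin{equation}
\Phi(x):=\sum_{k\geq0}\frac{\Gamma(w+k\lambda)}{\Gamma(w)}\,EZ^k\,\frac{x^k}{k!}=\exp(W_0'p(x)). \label{mom}
\end{equation}

\subsection{Main idea of the proof}

{\bf Step A:} Put $g=e^{Rp}$. Then
\begin{equation}
\lambda x\frac{dg}{dx}=g\circ(Rg-\one),\quad g=\one+\lambda\xi x+\cdots,\quad W_0'g=w+\lambda x\frac{d}{dx}\log\Phi. \label{g}
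\end{equation}
Introduce a further variable $t$. On the integral domain $\IC[[x]][t]$ consider the derivations
\[ D=t^2\frac{\partial}{\partial t}+\lambda tx\frac{\partial}{\partial x},\qquad \Theta=t\frac{\partial}{\partial t}. \]
Set $y=tg(x)$ and $F=W_0'y$. By (\ref{g}),
\begin{equation}
Dy=y\circ Ry,\qquad\Theta y=y. \label{lv}
\end{equation}
So on polynomials in $y$, $\Theta$ acts as the Euler operator and $D$ acts as the vector field
\[ \delta=\sum_iy_i(Ry)_i\frac{\partial}{\partial y_i}. \]

{\bf Step B:} Suppose that two urns match. The appendix shows that the law of $Z$ determines $\mathrm{Re}\,\lambda$. Hence $\lambda=\tilde\lambda$, and both urns have the same $D$. By (\ref{mom}) and (\ref{g}) they also have the same $F$. Therefore
\begin{equation}
L:=\IC(F,DF,D^2F,\ldots)\ \subset\ \IC(y)\cap\IC(\tilde y). \label{L}
\end{equation}
We shall prove that $L=\IC(y)$ and that this field has transcendence degree $d$, which gives $\tilde d\geq d$. When $\tilde d=d$, it makes $y$ a rational function of $\tilde y$. We then show that this function has no poles, so that it is linear, and finally that it is a permutation.

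{\bf Step C:} Besides the invertibility of $R$ and the distinctness of its diagonal entries, the argument needs only four properties of the first urn.
\begin{itemize}
\item[(P1)] The series $y_1,\ldots,y_d$ are algebraically independent over $\IC$.
\item[(P2)] A nonzero homogeneous polynomial $f$ that divides $\delta f$ is a constant times a monomial.
\item[(P3)] $\IC(y)$ is algebraic over $L$.
\item[(P4)] No equilibrium $a$ satisfies both $Ra\in\IQ^d$ and $W_0'a=0$.
\end{itemize}
For nonresonant $R$, (P4) follows from (\ref{irr}) and $W_0'\one=w$.

\subsection{Important algebraic facts}

Steps 1 and 2 prove (P1)--(P3) for nonresonant $R$. Steps 3 and 4 use (P1), (P2) and (P4) to describe algebraic solutions of (\ref{lv}).

We need the following local fact. Suppose that a vector field vanishes at a point, and that the eigenvalues $\kappa_j$ of its linear part are linearly independent over $\IQ$. By Poincar\'e's theorem \cite[chapter 5]{arnold} there are formal coordinates $u_j$ in which the field is $\sum\kappa_ju_j\partial/\partial u_j$. The monomials in $u$ are eigenvectors with distinct eigenvalues. By Lagrange interpolation, each monomial occurring in a series $f$ is therefore a limit, in the formal topology, of linear combinations of $f$ and its iterated derivatives along the field. Ideals of formal series are closed, so every ideal stable under the field is generated by monomials. Thus {\em every branch of an invariant variety at this point is a coordinate subspace for the $u_j$.}

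\medskip
{\bf Step 1:} Call a projective variety invariant if $\delta$ maps its ideal into itself. We show that {\em every irreducible invariant variety $V$ of positive dimension is a coordinate subspace.}

Coordinate hyperplanes are invariant. So are the components of an intersection of invariant varieties, because in characteristic zero the minimal primes of a $\delta$-stable ideal are $\delta$-stable. A point $[a]$ is invariant when $a\circ Ra$ is a multiple of $a$. This multiple is nonzero as the principal minors are nonzero, so the invariant points are the $[a^S]$.

Let $S$ be a proper set of colors, $a=a^S$ and $k\in S$. On the chart $y_k\neq0$, the field $\delta/y_k$ vanishes at $[a]$, with linear part induced by $K_a/a_k$ on $\IC^d/\IC a$. The local fact applies. For $i\notin S$ the function $y_i/y_k$ generates a stable ideal and has nonzero differential. Hence it is a unit times one of the coordinates, which we name $u_i$. When $S=\{k\}$ this accounts for all the coordinates. So the claim holds if $V$ contains a vertex $[e_k]$.

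Suppose next that $V$ is a curve. Let $T$ be the set of $i$ for which $y_i$ is not identically zero on $V$. We must exclude $|T|\geq3$. For $i\in T$, any point of $V\cap\{y_i=0\}$ is some $[a^S]$ with $S\subset T\setminus\{i\}$. A branch of $V$ there is a coordinate axis on which none of the $u_l$, $l\in T\setminus S$, vanishes identically. So $S=T\setminus\{i\}$, and the branch is the $u_i$-axis. Thus $V$ meets the hyperplane $y_i=0$ exactly once, counted with multiplicity, and is a line.

This line contains the $|T|$ distinct points $[a^{T\setminus\{i\}}]$. Its invariant points are finite in number, and they are the zeros of the binary cubic $\det(y,y\circ Ry)$ on the corresponding two dimensional space. Hence $|T|=3$ and $V$ contains no other invariant point. Within the coordinate plane of $T$, it is therefore given by a linear form $\ell$ that is nonzero at the three vertices and at $b=a^T$. Comparing coefficients of squares gives $\delta\ell=\ell\sum_{j\in T}R_{jj}y_j$ on that plane. Since $\delta\ell(b)=\ell(b)$, we obtain
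\[ \tr(\diag(b_T)R_T)=\sum_{j\in T}R_{jj}b_j=1. \]
If $d=3$ this contradicts (i). If $d>3$, two exponents of $b\neq\one$ add up to zero, contradicting (ii).

Finally let $\dim V\geq2$, and cut $V$ by a coordinate hyperplane not containing it. By induction the components of the section are coordinate subspaces. So $V$ contains a vertex, and the claim is proved.

The polynomial relations among the series $y_i$ form a homogeneous, prime, $\delta$-stable ideal. Its variety lies in no coordinate hyperplane, and it is not a point because $\xi$ is not a multiple of $\one$. So it is the whole space, which is (P1). Applying the claim to the components of $f=0$, of dimension $d-2\geq1$, gives (P2).

\medskip
{\bf Step 2:} We prove (P3). Write $w_i=W_{0,i}$ and choose $k$ with $w_k>0$. The affine field $\delta-\Theta$ vanishes at $a=e_k/R_{kk}$ with linear part $K_a$. Take linearizing coordinates $u_1,\ldots,u_d$ there. As before we may suppose that $y_l$ is a unit times $u_l$ for $l\neq k$. By homogeneity, each $(\delta-\Theta)^nF$ is a linear combination of the $\delta^mF$.

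Suppose that $L$ has transcendence degree less than $d$. Then any $d$ such combinations have zero Jacobian. By the local fact so do any $d$ monomials in $u$ that occur in $F$, and hence their exponent vectors are linearly dependent. Some $u_k^n$ with $n>0$ occurs, because $F$ is not constant on the $k$-th axis. Consequently there is $j\neq k$ such that no $u_k^mu_j^n$ with $n>0$ occurs.

On the plane of the colors $j,k$, both $F$ and $\delta F$ are then functions of $u_k$ alone, so $dF\wedge d(\delta F)=0$. As $F$ is linear and $\delta F$ is quadratic, $\delta F=cF^2$ on that plane. Explicitly,
\[ R_{kk}=cw_k,\qquad w_kR_{kj}+w_jR_{jk}=2cw_jw_k,\qquad w_jR_{jj}=cw_j^2. \]
Since $R_{kj}\neq0$ we get $w_j\neq0$, and hence $cF=R_{jj}y_j+R_{kk}y_k$ there. At $b=a^{\{j,k\}}$ we have $F(b)=\delta F(b)=cF(b)^2$, so $cF(b)$ is $0$ or $1$. But $cF(b)=R_{jj}b_j+R_{kk}b_k$ is the sum of $1$ and another exponent of $b$. This contradicts (ii), and (P3) follows.

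\medskip
{\bf Step 3:} {\em Assume that $R$ is invertible and that (P4) holds. Let ${\cal A}$ be a polynomial ring over $\IC$ with a $\IC$-linear derivation $D$, extended to the algebraic closure of its fraction field. Let $z_1,\ldots,z_d$ be nonzero elements of that closure with $Dz=z\circ Rz$ and $W_0'z\in{\cal A}$. Then the $z_i$ are integral over ${\cal A}$.}

Let $P\in{\cal A}$ be irreducible. Near a generic point of $P=0$, each branch of $z$ has a Puiseux expansion $z_i=P^{m_i}h_i$. Here $m_i\in\IQ$, and $h_i$ is a nonvanishing holomorphic function of a root of $P$ and of coordinates along the hypersurface. Since $(Rz)_i=Dz_i/z_i$,
\[ z=(R^{-1}m+o(1))\frac{DP}{P}+O(1)\qquad\mbox{as }P\to0. \]
If $m=0$, or if $P$ divides $DP$, then $z$ is bounded. Otherwise $a=-R^{-1}m$ is nonzero, and the display shows that $m_i=-1$ whenever $a_i\neq0$. Then $a$ is an equilibrium with $Ra=-m$ rational. Also $W_0'a=0$, because $W_0'z$ is bounded. This contradicts (P4).

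So all branches are bounded near a generic point of every hypersurface. The coefficients of the minimal polynomial of $z_i$ are thus rational functions without poles, and belong to ${\cal A}$.

\medskip
{\bf Step 4:} {\em Assume (P1) and (P2). Let $Q$ be an invertible square matrix of any size. Let $z$ be a vector of nonzero elements, integral over $\IC[y]$, with $Dz=z\circ Qz$ and $\Theta z=z$. Then each $z_i$ is a constant multiple of some $y_j$.}

The affine variety with coordinate ring $\IC[y,z]$ is finite over $\IC^d$, of degree $n$ say. The points of $\IC^d$ having fewer than $n$ preimages form a proper algebraic set $B$, and off $B$ the projection is an unramified covering. The flows of the fields $(y\circ Ry,z\circ Qz)$ and $(y,z)$ preserve the variety. As the projection is proper, for small times they carry fibers bijectively to fibers. So $B$ is an invariant cone. By (P2), its components of codimension one are coordinate hyperplanes.

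Removing a set of complex codimension at least two does not change the fundamental group. Hence $(\IC\setminus\{0\})^d\setminus B$ has fundamental group $\mathbb{Z}^d$, and for a suitable $N$ the substitution $y_j=\eta_j^N$ makes the covering trivial. Every branch of $z_i$ is then a single valued function of $\eta$, holomorphic off an algebraic set. It is locally bounded by integrality and homogeneous of degree $N$, so it is a polynomial in $\eta$.

The product $f$ of the $n$ branches of $z_i$ is a homogeneous polynomial in $y$. Also $\delta f/f$, the sum of the branches of $(Qz)_i$, is a polynomial. By (P2), $f$ is a constant times a monomial, and so its factor $z_i$ is a constant times a monomial in $\eta$. It follows that $(Qz)_i=Dz_i/z_i$ is a linear form in $y$. Since $Q$ is invertible, each $z_i$ is itself a linear form in $y$. Being also a monomial, it is a multiple of one $y_j$.

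\subsection{Completion of proof}

We first show that $L=\IC(y)$. By (P3), it suffices to show that every embedding of $\IC(y)$ over $L$ into its algebraic closure fixes $y$. Let $z$ be the image of $y$. The derivations $D$ and $\Theta$ preserve $L$ and extend uniquely to algebraic extensions, so they commute with the embedding. Thus $z$ satisfies (\ref{lv}), and $W_0'z=F$.

Step 3 with ${\cal A}=\IC[y]$, followed by step 4, gives $z_i=c_iy_{\tau(i)}$. The $z_i$ are algebraically independent, so $\tau$ is a permutation. Substitution in (\ref{lv}) yields $R_{\tau(i)\tau(j)}=R_{ij}c_j$. Summing over $j$ gives $Rc=\one$, so $c=\one$. The diagonal entries being distinct, $\tau$ is the identity. Hence $L=\IC(y)$.

Now take a matching urn. By (\ref{L}), $\IC(y)\subset\IC(\tilde y)$, so $\tilde d\geq d$ by (P1). If $\tilde d=d$, the $\tilde y_k$ are algebraically independent. Step 3 with ${\cal A}=\IC[\tilde y]$ shows that the rational functions $y_i$ are integral over ${\cal A}$, and hence lie in it. They have degree one in $t$, so they are linear forms in $\tilde y$. By (P1) this linear map is invertible.

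Each $\tilde y_k$ is therefore a linear form in $y$ that divides its derivative. By (P2) it is a multiple of some $y_{\tau(k)}$, and setting $x=0$ shows that $\tilde y_k=y_{\tau(k)}$. Comparing logarithmic derivatives, the two expressions for $F$, and the coefficients of $x$, we find
\begin{equation}
\sum_{l:\,\tau(l)=j}\tilde R_{kl}=R_{\tau(k)j},\qquad \sum_{l:\,\tau(l)=j}\tilde W_{0,l}=W_{0,j},\qquad \tilde\xi_k=\xi_{\tau(k)}. \label{split}
\end{equation}
Here $\tau$ is a bijection, so it is the required relabeling. \hfill $\Box$

\section{Case of a prescribed Jordan form}

Let $d\geq3$. Suppose first that the off-diagonal entries of $R$ are algebraically independent over $\IQ$, as they are for almost every stochastic matrix. Condition (i) is clear. For a proper set $S$, all the entries in the columns indexed by $S$ are algebraically independent. Put $a=a^S$ and $A=R_S\diag(a_S)$. Then $R_S\leftrightarrow(A,a_S)$ is a birational change of parameters, in which $a_S$ is free and $A$ is subject only to $A\one=\one$. The exponents of $a$ are the eigenvalues of $A$ and the numbers $(Ra)_i-1$, $i\notin S$, each of which involves a new row. So the $d-1$ exponents other than $1$ are algebraically independent, and (ii) holds.

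Such matrices have neither the eigenvalue $1/2$ nor nontrivial Jordan blocks. To include these, fix a real matrix $J$ of size $d-1$ that has one Jordan block for each eigenvalue and has neither $0$ nor $1$ as an eigenvalue. If $d=3$, assume also that $\tr J\neq0$. Consider
\begin{equation}
R=(\one:\Xi)\left(\begin{array}{cc}1&0\\0&J\end{array}\right)(\one:\Xi)^{-1}, \label{jordan}
\end{equation}
where $\Xi$ is a real $d\times(d-1)$ matrix. For almost every $\Xi$, its entries are algebraically independent over the field $\IQ(J)$ generated by the entries of $J$. We claim that each of the following families is then algebraically independent over $\IQ(J)$:
\begin{itemize}
\item[(a)] the entries of $R$ outside two given columns $j,k$;
\item[(b)] the entries of $R$ outside the $l$-th row and the $l$-th column.
\end{itemize}

It suffices to show that generic complex values of the family are attained in (\ref{jordan}) with a complex $\Xi$. Complete the given values to a matrix with row sums one. We are still free to add $v(e_j-e_k)'$ with any $v$ in case (a), and $e_lv'$ with $v'\one=0$ in case (b). Consider the action on $\IC^d/\IC\one$. Generically the covector $(e_j-e_k)'$, respectively the vector $e_l$, is cyclic for it. Indeed this is a Zariski open condition, and it holds for the permutation matrix of a $d$-cycle (chosen to send $j$ to $k$ in case (a)). Rank one changes along a cyclic vector or covector keep it cyclic and produce every characteristic polynomial, as the companion form shows. So the action can be made similar to $J$, and the claim follows.

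Condition (i) now follows from (b) and the assumptions on $J$. For $|S|\leq d-2$, (a) allows the argument of the first paragraph. If $S$ omits only the color $l$, then $R(\one-a)=(1-(Ra)_l)e_l$, and so
\[ 1-(Ra)_l=\frac{\det R}{\det R_S}=\frac{\det J}{\det A}\prod_{i\in S}a_i. \]
By (b) this is transcendental over the field generated by the entries of $J$ and $A$. Thus (ii) holds again.

The exceptional set can be confined further. The $H_k(W_0)$ are rational functions of $(R,W_0,\lambda,\xi)$. Their denominators are products of the $\det(j\lambda I-R)$, $j\geq2$, which vanish for no urn. Apply the Hilbert basis theorem to the numerators of $H_k(W_0)-\tilde H_k(\tilde W_0)$. It gives a number $N(d)$ such that, for two urns with at most $d$ colors and the same $w$ and $\lambda$, equality of $EZ^k$ and $E\tilde Z^k$ for $k\leq N(d)$ implies equality for all $k$. Section 2 used nothing more than these equalities.

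By the Tarski--Seidenberg theorem, the parameters for which these finitely many equalities admit a counterexample form a semialgebraic set. It has measure zero, so it lies in an algebraic hypersurface. We have proved:

\begin{theorem}
Let $d\geq3$. Consider either all stochastic matrices, parametrized by their off-diagonal entries, or the matrices (\ref{jordan}), parametrized by $\Xi$, with $J$ as above. In each family almost every matrix is nonresonant. The conclusion of theorem \ref{main} holds for every urn whose matrix belongs to the family and whose parameters avoid the zeros of a certain nonzero polynomial. If $\tilde\lambda=\lambda$ is given, equality of the laws can be replaced by equality of the first $N(d)$ moments.
\end{theorem}

With $J=\diag(\lambda_1,1/2,\lambda_3)$ and $\lambda_1\neq0$, this covers the four color model of \cite{bd} for almost every admissible choice of its eigenvectors.

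\section{Rational replacement matrices}

Call an urn {\em nondegenerate} if the principal minors of $R$ are nonzero and $W_0'a\neq0$ for every equilibrium $a$. For such an urn
\begin{equation}
\mbox{the $y_i$ are integral over }\IC[F,DF,D^2F,\ldots]. \label{fin}
\end{equation}
To see this, note that the common projective zeros of the forms $\delta^n(W_0'y)$ make up an invariant variety. Were it nonempty, repeated cutting by coordinate hyperplanes would produce an invariant point in it, that is, an equilibrium with $W_0'a=0$. So these forms vanish together only at the origin. By Hilbert's theorem the polynomial ring is then finite over the algebra they generate.

Put $\varepsilon=\max_i(1-R_{ii})$ and suppose that $\varepsilon<1/3$. Diagonal dominance shows that each $R_S$ is invertible and that $a=a^S$ satisfies $\max|a_j|\leq1/(1-2\varepsilon)$. Hence $|\sum_{j\neq i}R_{ij}a_j|<1$ for all $i$, and it follows that
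\begin{equation}
a_i>0\ \ (i\in S),\qquad 0\leq(Ra)_i\leq\varepsilon\max_ja_j<1\ \ (i\notin S),\qquad\max_ja_j\geq1. \label{pos}
\end{equation}
So if all coordinates of $W_0$ are positive, the urn is nondegenerate, and (P3) and (P4) hold.

For the rest of this section let $d\geq3$, let $R$ be rational, and put $\mu=\tr R^{-1}-1$. We prove (P1) and (P2) under the following assumptions.
\begin{itemize}
\item[(R1)] The nonprincipal eigenvalues $\lambda_1,\ldots,\lambda_{d-1}$ are distinct, and their Galois group over $\IQ$ is the full symmetric group.
\item[(R2)] Either (a) $\varepsilon<1/(2d)$; or (b) $\varepsilon<1/3$, and for no $S$ with $1\leq|S|\leq d-2$ are the numbers $1-(Ra^S)_i$, $i\notin S$, proportional to positive integers that are all at most $\mu$.
\end{itemize}

\subsection{Reduction to curves}

The rational linear relations among the $\lambda_l$ form a subspace stable under all permutations. If nonzero, it would contain either $\lambda_1=\lambda_2$ or $\sum\lambda_l=0$. The latter fails because $\tr R>2$. So the local fact of section 2.2 applies at $[\one]$, where $K_{\one}=R$. There are $d-1$ formal axes at this point, and the invariant formal curve $x\mapsto[g(x)]$ is one of them.

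Automorphisms of $\IC$, acting on coefficients, permute the axes in all possible ways. Their Zariski closures are thus irreducible invariant varieties of a common dimension $m$. Let $V$ be their union. Its branches at $[\one]$ are coordinate subspaces of dimension $m$, and by symmetry all such subspaces occur. If $1<m<d-1$, each axis lies in two different branches, hence in the singular locus of $V$. This is impossible, as that locus has dimension less than $m$. So $m=1$ or $m=d-1$.

\subsection{Exclusion of curves}

Suppose that $m=1$. On the normalization of $V$, let $\omega_j$ be the rational one-form dual to the vector field $\delta/y_j$. Then $\omega_j=(y_j/y_k)\omega_k$, and its poles lie over invariant points. There are $d-1$ points over $[\one]$, and at these the residues are $1/\lambda_l$, with sum $\mu$.

Let $q$ lie over $[a]$, where $a=a(q)$ has proper support $S(q)$. Fix $k\in S(q)$ and let $m_i(q)$ be the order of $y_i/y_k$ at $q$. This is a positive integer for $i\notin S(q)$ and zero otherwise. The derivative of $\log(y_i/y_k)$ along $\delta/y_k$ equals $((Ra)_i-1)/a_k$ at $q$. By (\ref{pos}) the field therefore has a simple zero at $q$, and there is $n_q>0$ with
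\begin{equation}
m_i(q)=n_q(1-(Ra)_i),\qquad \mathrm{Res}_q\,\omega_j=-n_qa_j. \label{ord}
\end{equation}
The residue theorem gives
\begin{equation}
\sum_qn_qa(q)=\mu\one,\qquad\mbox{and hence}\qquad\sum_qn_qRa(q)=\mu\one. \label{res}
\end{equation}
In particular $\mu>0$, and $m_i(q)\leq n_q\leq n_q\max_ja_j(q)\leq\mu$.

In case (b) this forces each $S(q)$ to omit just one color $i$. Applying $R^{-1}$ to the vector $m(q)=m_i(q)e_i$ in (\ref{ord}) and reading the $i$-th coordinate gives $n_q=m_i(q)(R^{-1})_{ii}$. For every $i$ we have $\sum_qm_i(q)=\deg V$. Thus $\sum_qn_q=(\mu+1)\deg V$. On the other hand (\ref{ord}) and (\ref{res}) give $\sum_qn_q=\mu+\deg V$. So $\deg V=1$, although $V$ has at least two branches at $[\one]$. This is a contradiction.

In case (a), $|\lambda_l|\geq1-2\varepsilon$ gives $\mu<d$. For $i,l\notin S(q)$, (\ref{pos}) and (\ref{ord}) yield $|m_i(q)-m_l(q)|\leq\varepsilon\mu<1$. So these integers have a common value $r_q$. By (\ref{res}),
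\[ \sum_{q:\,j\in S(q)}r_q\leq\mu<d. \]
For $i\neq j$ the function $y_i/y_j$ is nonconstant on every axis. Otherwise, by conjugation, all eigenvectors would have equal $i$-th and $j$-th coordinates. This function takes the value $1$ at the $d-1$ points over $[\one]$, so counting its zeros gives
\[ \sum_{q:\,j\in S(q),\ i\notin S(q)}r_q\geq d-1. \]
The two displays show that no $S(q)$ contains two colors, and that every $\{j\}$ occurs. The equality of the orders then says that each column of $R$ is constant off the diagonal. As the row sums are equal, $R$ is a scalar matrix plus a matrix of the form $\one v'$. All the $\lambda_l$ then coincide, contradicting (R1).

Hence $m=d-1$. Every axis is Zariski dense, and (P1) holds.

\subsection{Invariant hypersurfaces}

Let $f$ be homogeneous of degree $n$ with $\delta f=(c'y)f$. Among the exponent vectors $\nu$ of $f$ choose one that maximizes $\nu'Re_j$. Since $R_{jj}>R_{lj}$ for $l\neq j$, none of the $\nu+e_j-e_l$ occurs in $f$. Comparing coefficients of $y^{\nu+e_j}$ gives $c_j=\max_\nu\nu'Re_j$.

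Each exponent vector satisfies $\nu'R\one=n$, and $R$ is invertible. So if $f$ has two different exponent vectors, then $c'\one>n$. But $nf(\one)=\delta f(\one)=(c'\one)f(\one)$, so $f(\one)=0$. A branch of $f=0$ at $[\one]$ has dimension $d-2\geq1$ and therefore contains an axis. The axes being dense, this is impossible, and (P2) follows. Section 2.3 now gives:

\begin{theorem}\label{rat}
Let $d\geq3$, and let $R$ be an irreducible rational stochastic matrix with distinct diagonal entries that satisfies (R1) and (R2). Then the conclusion of theorem \ref{main} holds for every urn $(R,W_0,\lambda,\xi)$ in which all colors are initially present.
\end{theorem}

For instance, the theorem applies to
\[ R=\frac1{20}\left(\begin{array}{ccc}19&1&0\\0&18&2\\1&2&17\end{array}\right), \]
for which $\varepsilon=3/20<1/6$ and the nonprincipal eigenvalues are $(17\pm\sqrt2)/20$.

\section{General case}

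Now let the second urn have any number of colors. Call it a {\em splitting} of the first if $\tilde\lambda=\lambda$ and (\ref{split}) holds for some map $\tau$. Merging the colors with the same image under $\tau$ turns the second process into the first, so a splitting always matches.

Conversely, let the first urn satisfy (P1) and (P2), and let the second be a nondegenerate urn that matches it. By (\ref{fin}) for the second urn, the $\tilde y_k$ are integral over $\IC[F,DF,\ldots]\subset\IC[y]$. Step 4 with $Q=\tilde R$, followed by evaluation at $x=0$, gives $\tilde y_k=y_{\tau(k)}$. As in section 2.3, (\ref{split}) follows.

Without nondegeneracy there are other matching urns. Let $R$ have positive entries, and let $\lambda$ and $\xi$ be real. Choose a real vector $c$ with $c'\one=0$, $c'\xi\neq0$ and $|c_j|<\min_iR_{ij}/2$. On the $2d$ colors $(i,s)$, $s=\pm1$, define
\begin{equation}
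\begin{array}{ll}
\tilde R_{(i,s),(j,s)}=R_{ij}/2,\quad&\tilde R_{(i,s),(j,-s)}=R_{ij}/2+sc_j,\\[4pt]
\tilde W_{0,(i,s)}=W_{0,i}/2,&\tilde\xi_{(i,s)}=\xi_i+s\,c'\xi/\lambda.
\end{array}\label{ex}
\end{equation}
The matrix $\tilde R$ is positive and stochastic, and $\tilde R\tilde\xi=\lambda\tilde\xi$. Put $h=\tanh(c'p(x))$ and $\tilde g_{(i,s)}=(1+sh)g_i$. Since $\lambda x\,dh/dx=(1-h^2)c'g$,
\[ \lambda x\frac{d}{dx}\log\tilde g_{(i,s)}=(Rg)_i-1+s(1-sh)c'g=(\tilde R\tilde g)_{(i,s)}-1. \]
Also $\tilde g=\one+\lambda\tilde\xi x+\cdots$. These two terms determine the formal solution, so $\tilde g$ is the series (\ref{g}) of the new urn.

Clearly $\tilde W_0'\tilde g=W_0'g$. By (\ref{g}) and (\ref{mom}), $Z$ and $\tilde Z$ have the same moments, and by the growth bound in the appendix they have the same law. Yet $\max\tilde\xi=\max\xi+|c'\xi|/\lambda$. So the new urn is not a splitting, and different values of $|c'\xi|$ give urns that are not relabelings of each other. We collect these conclusions.

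\begin{theorem}
{\bf 1. Nondegenerate urns:} Take an urn with $d\geq3$ colors whose matrix is either nonresonant, or rational and subject to (R1) and (R2). A nondegenerate urn with any number of colors matches it if and only if it is a splitting of it. In particular this applies to every second urn whose diagonal entries exceed $2/3$ and in which all colors are initially present.

{\bf 2. Degenerate urns:} Every urn with a positive $d\times d$ matrix and real $\lambda,\xi$ is matched by the urns (\ref{ex}). These have $2d$ colors and are not splittings of it, and a continuum of them are distinct up to relabeling. Thus neither nondegeneracy in part 1 nor the hypothesis on $R$ in theorem \ref{main} can simply be omitted.
\end{theorem}

\section{Appendix}

Let $\sigma=\mathrm{Re}\,\lambda$, so that $1/2<\sigma<1$. We show that (\ref{Z}) holds in every $L^k$, and that there are positive constants with
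\begin{equation}
c\,k^{1-\sigma}\leq\|Z\|_k\leq C\,k^{1-\sigma}\qquad\mbox{for large }k. \label{growth}
\end{equation}
Hence the law of $Z$ determines $\sigma$, and a real $Z$ is determined in law by its moments. The constants $c,C$ may change from line to line.

Put $\gamma_n=\prod_{j<n}(1+\lambda/(j+w))$. Then $\gamma_n/n^\lambda$ has a nonzero limit, and $U_n=W_n'\xi/\gamma_n$ is a martingale whose increments are bounded by $Cn^{-\sigma}$. These bounds are square summable. By the Azuma--Hoeffding inequality $U_n$ is bounded in every $L^k$, so it converges a.s.\ and in every $L^k$ to a limit $U$, a nonzero constant multiple of $Z$. The same inequality gives
\[ \|U-U_k\|_k\leq C\sqrt k\,\Big(\sum_{n\geq k}n^{-2\sigma}\Big)^{1/2}\leq Ck^{1-\sigma}. \]
Since $|U_k|\leq Ck^{1-\sigma}$, the upper bound in (\ref{growth}) follows.

For the lower bound we prescribe a sequence of colors. By irreducibility, some finite sequence of positive probability leaves every color present. After it, repeat forever a block that contains every color and over which the sum of the $\xi_i$ is nonzero. Each color once will do, with one color having $\xi_i\neq0$ repeated if necessary. Along this sequence the amount of every color grows linearly, so each prescribed trial has conditional probability at least $c$. Also $|W_k'\xi|\geq ck$ along it for large $k$. Therefore $|U_k|\geq ck^{1-\sigma}$ with probability at least $c^k$, and $\|U\|_k\geq\|U_k\|_k\geq c^2k^{1-\sigma}$.

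\begin{thebibliography}{99}

\bibitem{arnold} V. I. Arnold, {\em Geometrical Methods in the Theory of Ordinary Differential Equations}, 2nd ed., Springer, 1988.

\bibitem{bd} G. K. Basak and A. Dasgupta, Central limit theorems for a class of irreducible multicolor urn models, arXiv preprint, July 2005.

\bibitem{cps} B. Chauvin, N. Pouyanne and R. Sahnoun, Limit distributions for large P\'olya urns, {\em Ann. Appl. Probab.} 21 (2011), 1--32.

\bibitem{cs} S. C. Coutinho and L. Menasch\'e Schechter, Algebraic solutions of holomorphic foliations: an algorithmic approach, {\em J. Symbolic Comput.} 41 (2006).

\bibitem{cp} S. C. Coutinho and J. V. Pereira, On the density of algebraic foliations without algebraic invariant sets, {\em J. Reine Angew. Math.} 594 (2006).

\bibitem{dn} Y. Duan and J. Nagloo, Algebraic independence of the solutions of the classical Lotka--Volterra system, arXiv:2502.17194.

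\bibitem{fdp} P. Flajolet, P. Dumas and V. Puyhaubert, Some exactly solvable models of urn process theory, {\em Discrete Math. Theor. Comput. Sci. Proc.} AG (2006).

\bibitem{freedman} D. A. Freedman, Bernard Friedman's urn, {\em Ann. Math. Statist.} 36 (1965), 956--970.

\bibitem{janson} S. Janson, Functional limit theorems for multitype branching processes and generalized P\'olya urns, {\em Stochastic Process. Appl.} 110 (2004), 177--245.

\bibitem{jou} J.-P. Jouanolou, {\em \'Equations de Pfaff alg\'ebriques}, Lecture Notes in Math. 708, Springer, 1979.

\bibitem{lg} L. Ljung and T. Glad, On global identifiability for arbitrary model parametrizations, {\em Automatica} 30 (1994), 265--276.

\bibitem{mailler} C. Mailler, Balanced multicolour P\'olya urns via smoothing systems analysis, arXiv:1407.2879.

\bibitem{mo} J. Moulin Ollagnier, Liouvillian integration of the Lotka--Volterra system, {\em Qual. Theory Dyn. Syst.} 2 (2001).

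\bibitem{pouyanne} N. Pouyanne, An algebraic approach to P\'olya processes, {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 44 (2008); arXiv:math/0605472.

\end{thebibliography}

\end{document}
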